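# Continuous reformulations of zero-one programs with a constant penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix $\gamma>0$. We prove that, for large $n$, every feasible zero-one linear program with $n$ variables and costs in $[-1,1]$ is equivalent to minimizing a sum of at most $(1+\gamma)n$ univariate concave functions whose slopes are bounded in terms of $\gamma$ alone. The feasible set is convex and has a semidefinite description of polynomial size. With exactly $n$ concave terms and data of polynomial length, a large constant penalty $\mu$ is exact over a polytope described in size $2^{O(n\log\mu/\mu)}$. Under the randomized Strong Exponential Time Hypothesis, we show that both constructions are nearly optimal. Under the same hypothesis, we determine up to a logarithmic factor how much of the exponent $n$ can be saved by minimizing a concave penalty only approximately.

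**Keywords** Zero-one programming, Concave programming, Exact penalty, Extended formulations

## 1 Introduction

Since the work of Raghavachari [19], it has been known that integrality constraints can be replaced by concave terms in the objective function (see also [15], [18]). De Santis and Rinaldi [5] obtain such an equivalence by applying a concave transformation to each variable. Their functions must be large at every fractional coordinate of an extreme point of the relaxation. These coordinates can be exponentially close to 0 or 1, so the functions can be exponentially steep.

A reformulation meant for continuous methods should have moderate slopes. It should also have few concave terms, since their number governs the cost of global minimization. We ask whether both can be achieved by changing the relaxation.

The best general result we know of comes from Boolean formulas. If the feasible set has a formula of size $s$, a construction of Fiorini, Huynh and Weltge [6] gives a relaxation of size $s^{O(k)}$ on which a penalty $O(n/k)$ is exact. The case $k=1$ is closely related to an observation of Hrubeš [11] (see also [8]). At polynomial size the penalty therefore grows linearly with $n$. To make it constant in this way, one needs either size $s^{\Theta(n)}$ or, by duplicating variables, $\Theta(n^2)$ concave terms.

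We prove the following for every sufficiently large constant $\mu$ and all large $n$.

1. The penalty $\mu$ is exact on a semidefinite relaxation of polynomial size with $(1+O(\log^2\mu/\mu))\,n$ concave terms, whatever the constraints of the zero-one linear program.
2. For data of polynomial length, it is exact on a linear relaxation of size $2^{O(n\log\mu/\mu)}$ with $n$ concave terms.
3. Under the randomized Strong Exponential Time Hypothesis (SETH), any reformulation with penalty $\mu$ needs $\Omega(n\log\mu/\mu)$ additional concave terms, or time $2^{\Omega(n\log\mu/\mu)}$ to build the relaxation and optimize linear functions over it.

The constructions also give lower bounds for approximate solutions. Suppose that a polytope in $[0,1]^n$, described in size $\Lambda$ with auxiliary variables allowed, contains a binary point. Brakensiek and Guruswami [3] find a feasible point with all coordinates within $\varepsilon$ of $\{0,1\}$ in time $(2-2\varepsilon)^n\Lambda^{O(1)}$. If only the average distance must be at most $\varepsilon$, time $2^{(1-H(\varepsilon))n}\Lambda^{O(1)}$ suffices, where $H$ is the binary entropy. We show that under SETH, for small $\varepsilon$, a running time $2^{(1-\sigma)n}\Lambda^a$ for either task forces
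$$\sigma\le\min\{aH(\varepsilon),\ O(\varepsilon\log^2(1/\varepsilon))\}.$$
No gap version of SETH is assumed.

The first construction uses the hypergraph codes of Bilu and Hoory [2]. Sum-of-squares proofs of code distance, applied to pairs of pseudocodewords, appear in Jeronimo, Srivastava and Tulsiani [13]. We combine such a proof with a sum-of-squares form of the expander Chernoff bound [7], which turns small average fractionality into small fractionality of every gate. Robust relaxations of computations were also constructed, for a different purpose, by Kalai, Raz and Regev [14]. The second construction combines the formula operator of [6] with incremental hashing in the spirit of Slepian and Wolf [21].

These results are structural. The polynomial in item 1 has a large degree depending on $\mu$. We do not know whether linear constraints suffice there, or whether its extra logarithm is needed.

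Section 2 gives a general equivalence result. Sections 3 and 4 construct relaxations to which it applies, and Section 5 contains the lower bounds.

## 2 Equivalent reformulations from an error bound

Consider the problem
$$\min\ c^Tx\quad\text{s.t.}\quad x\in X=P\cap\{0,1\}^n, \tag{ILP}$$
where $P$ is given by rational linear inequalities in $x$, and $c$ is scaled so that $\|c\|_\infty\le1$.

For $N\ge n$, let $\pi$ denote projection onto the first $n$ coordinates. A *relaxation* of $X$ is a compact convex set $R\subseteq[0,1]^N$ with $\pi(R\cap\{0,1\}^N)=X$. A linear or semidefinite *description* of $R$ may use auxiliary variables. Its *size* is the encoding length of its list of nonzero coefficients. We study
$$\min\ f(x)=\sum_{i=1}^N g_i(x_i)\quad\text{s.t.}\quad x\in R. \tag{CP}$$

Put $c_i=0$ for $i>n$, and define
$$p(x)=\sum_{i=1}^N\min\{x_i,1-x_i\},\qquad V_n(k)=\sum_{i\le k}\binom ni .$$
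All distances are in the $\ell_1$ norm, and the distance to the empty set is infinite. Thus $p(x)$ is the distance from $x$ to $\{0,1\}^N$. For binary $y$, the function $\|x-y\|_1$ is affine on the cube.

**Assumption 1** *There is $\theta>0$ such that $\operatorname{dist}(\pi x,X)\le\theta\,p(x)$ for all $x\in R$.*

**Assumption 2** *Each $g_i$ is continuous and concave and, for some $\mu>\theta$,*
$$g_i(0)=0,\qquad g_i(1)=c_i,\qquad g_i(1/2)\ge(c_i+\mu)/2 .$$

One choice is $g_i(t)=c_it+\mu\min\{t,1-t\}$. Another is the exponential family of [5], in the form
$$g_i(t)=\min\{(2\mu+2)(1-e^{-t}),\ c_i+(2\mu+2)(1-e^{-(1-t)})\}.$$
Both have slopes at most $2\mu+2$ in absolute value.

**Theorem 1** *Let $R$ be a relaxation of $X\neq\emptyset$, and let Assumptions 1 and 2 hold. Then (ILP) and (CP) have the same optimal value. The minimum points of (CP) are the binary points of $R$ whose projections solve (ILP).*

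**Proof.** Concavity gives $g_i(t)\ge c_it+\mu\min\{t,1-t\}$. Given $x\in R$, let $z\in X$ be nearest to $\pi x$. Then
$$f(x)\ge c^T\pi x+\mu p(x)\ge c^Tz+(\mu-\theta)p(x).$$
Hence every nonbinary point has value above the optimum of (ILP). At binary points, $f(x)=c^T\pi x$. □

The task is thus to make $\theta$ constant. We recall two known facts. A *formula* is a binary tree of AND and OR gates with literals at its leaves, and its size is its number of nodes.

**Proposition 1** (see [22]) *From the inequalities defining $P$, one can construct in polynomial time a formula whose satisfying set is $X$.*

This follows from the logarithmic-depth circuits for iterated addition and comparison. Below, $s\ge n$ bounds the size of a formula for $X$, and $X$ may be empty.

**Proposition 2** (see [10, Section 8]) *For every $\lambda>0$ there is a perfect square $D$ with the following property. For every $m$, one can construct in time polynomial in $m$ a $D$-regular undirected multigraph on $m^2$ vertices whose normalized adjacency matrix $A$ satisfies $\|A-J\|\le\lambda$. Here $J$ is the averaging matrix and the norm is spectral.*

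Even powers of the Margulis–Gabber–Galil graphs have this property.

## 3 Reformulations of polynomial size

In this section, implicit constants may depend on $\varepsilon$.

**Theorem 2** *There are absolute constants $C,\varepsilon_0>0$ such that the following holds for every fixed rational $\varepsilon\in(0,\varepsilon_0]$ and all large $n$. In time $s^{O(1)}$ one can construct a semidefinite description of a relaxation $R\subseteq[0,1]^N$ of $X$ such that:*

*(i) $N\le(1+C\varepsilon\log^2(1/\varepsilon))\,n$;*

*(ii) if $x\in R$ and $p(x)\le\varepsilon N$, then rounding $\pi x$ gives a point of $X$;*

*(iii) if $X\ne\emptyset$, linear functions can be minimized over $R$ to additive accuracy 1 in polynomial time.*

*If $s=n^{O(1)}$, a linear description of a relaxation satisfying (i) and (ii) can be constructed in time $2^{o(n)}$.*

We first define $R$, and then prove two lemmas about it.

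**The code.** Put
$$\delta=64\varepsilon,\qquad q=\lceil\log_2(1/\delta)\rceil+1,\qquad \lambda=\delta/q,$$
so that $\delta/2<2^{1-q}\le\delta$. Choose $\varepsilon_0$ small enough that $\delta\le1/4$ and $qH(2\delta)\le1/2$.

Take the graph of Proposition 2 on $m^2$ vertices, with matrix $A$. Its $N=m^2D^{q-1}$ walks with $q$ vertices index the coordinates of our code. The *group* $G_{i,v}$ consists of the $b=D^{q-1}$ walks whose $i$-th vertex is $v$. For each $i$, these groups partition the coordinates.

The greedy Gilbert–Varshamov construction gives a binary linear *inner code* of length $b$, distance at least $2\delta b$ and codimension at most $H(2\delta)b$. Our code consists of the words whose restriction to every group is an inner codeword. Its dimension is at least $(1-qH(2\delta))N$.

Take the least $m$ for which this bound is at least $n$. Then $N\le(1+2qH(2\delta))n+o(n)$, which gives (i). By Gaussian elimination, order the coordinates so that $\pi$ maps the code onto $\{0,1\}^n$.

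**The tests.** Append one coordinate for each node of the formula, obtaining vectors $u\in\{0,1\}^M$ with $M\le N+s$. We test that each group holds an inner codeword, that each node has the correct value given its inputs, and that the root has value 1. The input of a leaf is the variable in its literal. There are $O(s)$ tests. Let $\operatorname{fail}(u)$ count those that fail.

**The relaxation.** Since $N$ is a square, Proposition 2 gives a second graph, with matrix $A'$, whose vertices are the $N$ code coordinates. Let $\ell=O(\log s)$ be the integer specified in Lemma 2, and put $\zeta=2^{-\ell}/(4\ell)$.

A *block* is a single coordinate, or the vertex set of a walk with $\ell$ vertices in the second graph. Let $\mathcal W$ consist of all sets contained in a union of $K$ blocks, where $K$ is a sufficiently large constant. Then $|\mathcal W|=s^{O(1)}$. A function on $\{0,1\}^M$ is *local* if it depends only on the coordinates in one member of $\mathcal W$.

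Write $\chi_\alpha(u)=(-1)^{\sum_{i\in\alpha}u_i}$. Introduce a variable $\xi_\alpha$ for each symmetric difference $\alpha$ of two members of $\mathcal W$, and define a linear functional by $E[\chi_\alpha]=\xi_\alpha$. We impose
$$\xi_\emptyset=1,\qquad (\xi_{\alpha\triangle\beta})_{\alpha,\beta\in\mathcal W}\ \text{ is positive semidefinite},\qquad E[\operatorname{fail}]\le\zeta. \tag{1}$$
This is a sparse version of Lasserre's relaxation [17]. Put $x_i=E[u_i]$ for $i\le M$, and let $R$ be the set of resulting vectors $(x_1,\dots,x_N)$. Since (1) implies $|\xi_\alpha|\le1$, the set $R$ is a compact convex subset of the cube.

**Two independent copies.** Fix a solution of (1). For $I\in\mathcal W$, the indicator of an assignment to $u_I$ is its own square. Hence, on functions of $u_I$, the functional $E$ is expectation under a probability distribution.

Define $F[\chi_\alpha]=\xi_\alpha^2$, and write $w$ for the argument of functions to which $F$ is applied. On functions of $w_I$, the functional $F$ is expectation under the sum modulo 2 of two independent samples from that distribution. In particular,
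$$F[w_i]=2x_i(1-x_i).$$

Let $\tau(w)=\frac1N\sum_{i\le N}w_i$. Let $\nu(w)$ be the number of groups on which $w$ is not an inner codeword, plus the number of nodes at which $w$ is 1 although it is 0 at all their inputs. Each such event requires one of the two samples to fail the corresponding test. Therefore
$$F[\nu]\le2\zeta. \tag{2}$$

Write $\varphi\preceq\psi$ if $\psi-\varphi$ is a sum of squares of linear combinations of local functions. By the Schur product theorem, this implies $F[\varphi]\le F[\psi]$. We use three rules:

- A nonnegative local function is a square.
- A positive semidefinite quadratic form in linear combinations of local functions is a sum of squares.
- A product of sums of squares is a sum of squares, with the numbers of blocks added.

Every relation below uses a number of blocks bounded in terms of $\varepsilon$ alone, and we take $K$ above that bound.

For a vector $h$ of functions, $\bar h$ denotes the average of its entries and $\|h\|^2$ the average of their squares. The first lemma is a certificate that a nonzero codeword has density at least $\delta$.

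**Lemma 1** *There are a function $\omega$ and a number $1\le\Omega=s^{O(1)}$, both independent of $\ell$, such that*
$$\tau/2\preceq\omega\preceq\Omega,\qquad \omega(\tau-\delta)\succeq-2\Omega\nu .$$

**Proof.** Put $t=(\tau+\nu)/(2\delta)$, and let $\phi_i(v)$ indicate that $w$ is nonzero on $G_{i,v}$. A nonzero group either has density at least $2\delta$ or is counted by $\nu$. Averaging these local inequalities over $v$ gives
$$0\preceq\bar\phi_i\preceq t,\qquad \bar\phi_i\preceq1.$$

Define $\psi_1=\phi_1$ and $\psi_{j+1}(v)=\phi_{j+1}(v)(A\psi_j)(v)$. Then $\bar\psi_q$ is the average of $\prod_i\phi_i(v_i)$ over the walks $(v_1,\dots,v_q)$. This product is at least the coordinate of $w$ indexed by the walk, so $\tau\preceq\bar\psi_q$.

The local inequalities $\psi_j(v)^2\le\phi_j(v)$ give $\|\psi_j\|^2\preceq t$. Since $\|A-J\|\le\lambda$,
$$\bar\psi_{j+1}\preceq\bar\phi_{j+1}\bar\psi_j+\frac\lambda2\left(\|\phi_{j+1}\|^2+\|\psi_j\|^2\right)\preceq\bar\phi_{j+1}\bar\psi_j+\lambda t.$$
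By induction, $\bar\psi_j\preceq t^j+(j-1)\lambda t$. Thus
$$2\delta t-\nu=\tau\preceq t^q+\delta t, \tag{3}$$
and so $t^q-2^{1-q}t\succeq-\nu$. Now factor
$$t^q-2^{1-q}t=\omega\,(t-\tfrac12),\qquad \omega=\sum_{i=1}^{q-1}2^{i+1-q}t^i .$$
We have $\omega\succeq2^{2-q}t\succeq\tau/2$. Since $0\preceq t\preceq O(s)$, we also have $\omega\preceq\Omega$ for an explicit $\Omega=s^{O(1)}$, which we take to be at least 1. Multiplying $\omega(t-\frac12)\succeq-\nu$ by $2\delta$ yields
$$\omega(\tau-\delta)\succeq-(\omega+2\delta)\nu\succeq-2\Omega\nu. \qquad\square$$

The second lemma controls each coordinate by the average, with a factor independent of $s$.

**Lemma 2** *If $\ell=\lceil(8/\delta)\ln(40sN\Omega)\rceil$, then for every $i\le M$,*
$$F[w_i]\le\frac8\delta F[\tau]+\frac1{10}.$$

**Proof.** Let $Z$ be the diagonal matrix with entries $Z_r=1-w_r/2=2^{-w_r}$, for $r\le N$. Let $h_0$ be the all-ones vector, and put $h_{j+1}=ZA'h_j$.

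For a walk $W$ in the second graph, let $k_W$ be the sum of $w$ along $W$, with multiplicity. Then $\bar h_j$ is the average of $2^{-k_W}$ over walks with $j$ vertices. In particular, for $j\le\ell$ we have $0\preceq\bar h_j\preceq1$ and $\bar h_j^2\preceq1$.

Fix $j<\ell$, and write $a=\bar h_j$ and $e=(A'-J)h_j$. Completing a square and using $Z_r^2\le1$ gives
$$Z_r^2(a+e_r)^2\preceq(1+\delta/4)Z_r^2a^2+(1+4/\delta)e_r^2 .$$
The average of $Z_r^2$ is $1-\frac34\tau$, and $\|e\|^2\preceq\lambda^2(\|h_j\|^2-a^2)$. Moreover,
$$(1+\delta/4)(1-3\delta/4)\le1-\delta/2,\qquad (1+4/\delta)\lambda^2\le1-\delta/2 .$$
Averaging over $r$, multiplying by $\omega$ and applying Lemma 1, we obtain
$$\omega\|h_{j+1}\|^2\preceq(1-\delta/2)\,\omega\|h_j\|^2+2\Omega\nu .$$

Put $\eta=e^{-\delta\ell/4}$. Applying $F$, iterating, and using (2),
$$F[\omega\|h_\ell\|^2]\le\Omega(\eta^2+4\ell\zeta)\le2\Omega\eta^2 .$$
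Since $2\bar h_\ell\preceq\eta+\|h_\ell\|^2/\eta$ and $\tau\preceq2\omega$, it follows that
$$F[\tau\bar h_\ell]\le3\Omega\eta. \tag{4}$$

At each node of the formula, $w$ is at most the sum of its values at the inputs plus that node's term in $\nu$. Summing these local inequalities down the tree gives the crude bound
$$w_i\preceq sN\tau+\nu, \tag{5}$$
which also holds for code coordinates.

For each walk $W$ with $\ell$ vertices we have the local inequality
$$w_i\le\frac{8k_W}{\delta\ell}+2^{\delta\ell/8}\,2^{-k_W}w_i .$$
Indeed, either the first term or the coefficient of $w_i$ on the right is at least 1. The average of $k_W$ is $\ell\tau$. Averaging and using (5), we get
$$w_i\preceq\frac8\delta\tau+2^{\delta\ell/8}(sN\tau\bar h_\ell+\nu).$$
By (2) and (4), the value of $F$ on the last term is at most $4sN\Omega e^{-\delta\ell/8}\le1/10$. □

**Proof of Theorem 2.** Every $z\in X$ extends to a vector passing all tests. Evaluation at this vector satisfies (1), so $z$ is the projection of a binary point of $R$.

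Suppose that $x\in R$ and $p(x)\le\varepsilon N$. Then $F[\tau]\le2\varepsilon$, and Lemma 2 gives
$$2x_i(1-x_i)\le\tfrac14+\tfrac1{10}<\tfrac38\qquad(i\le M).$$
Thus every $x_i$ is at distance less than $1/4$ from a bit $\hat u_i$.

A formula test involves at most three coordinates, so their distribution gives probability greater than $1/4$ to their values in $\hat u$. Since $E[\operatorname{fail}]\le\zeta<1/4$, the vector $\hat u$ passes every formula test. Hence $\pi\hat u\in X$. This proves (ii), and also shows that $R$ is a relaxation.

For (iii), mix evaluation at a vector passing all tests with the uniform distribution on $\{0,1\}^M$. Give the latter a weight $\zeta'$ equal to $\zeta/2$ divided by the number of tests. The matrix in (1) then has eigenvalues at least $\zeta'$, and $E[\operatorname{fail}]\le\zeta/2$. So, in the variables other than $\xi_\emptyset$, the solution set contains a ball of radius $s^{-O(1)}$. It lies in a cube of side 2, and the ellipsoid method [9] applies.

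For the last assertion, replace both graphs by complete graphs with loops, the first on $m$ vertices. Now $N=m^q$ and $b=N^{1-1/q}$, and the inner code is found in time $2^{O(b)}$. Replace the semidefinite constraint by the Sherali–Adams constraints [20], which require $E$ to be nonnegative on nonnegative functions of $O(b+\ell)$ coordinates. This system has size $s^{O(b+\ell)}=2^{o(n)}$.

Read $\varphi\preceq\psi$ as saying that $\psi-\varphi$ is a sum of such functions. Then $F$ is still monotone, because its local restrictions are distributions. Only (3) and (4) used quadratic forms. Relation (3) now follows from $\tau\preceq\prod_i\bar\phi_i\preceq t^q$. For (4), we have $\bar h_j=(1-\tau/2)^j$, so Lemma 1 gives
$$\omega\bar h_{j+1}\preceq(1-\delta/2)\,\omega\bar h_j+\Omega\nu.$$
Hence $F[\tau\bar h_\ell]\le2\Omega(\eta^2+2\ell\zeta)\le3\Omega\eta$. The rest of the argument is unchanged. □

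**Corollary 1** *Let $\mu$ be a sufficiently large rational constant. For large $n$, every feasible problem (ILP) can be transformed in polynomial time into a problem (CP), equivalent in the sense of Theorem 1, with semidefinite constraints, slopes at most $2\mu+2$, and $N\le(1+2C\log^2\mu/\mu)\,n$.*

**Proof.** Take $\varepsilon=2/\mu$. If $p(x)\le\varepsilon N$, then (ii) gives $\operatorname{dist}(\pi x,X)\le p(x)$. Otherwise, $\operatorname{dist}(\pi x,X)\le n\le p(x)/\varepsilon$. Thus Assumption 1 holds with $\theta=\mu/2$, and Theorem 1 applies. □

## 4 Reformulations without additional concave terms

We now keep $N=n$. The next result replaces the size bound $s^{O(k)}$ by the volume of a Hamming ball, up to a factor that is subexponential when $s=n^{O(1)}$.

**Theorem 3** *For large $n$ and every integer $1\le k\le n$, one can construct in time*
$$V_n(k)\;s^{O(n^{6/7}\log n)}$$
*a linear description of a polytope $R$ with $X\subseteq R\subseteq[0,1]^n$ and*
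$$\|x-y\|_1\ge\min\{k,\operatorname{dist}(y,X)\}\qquad\text{for all }x\in R,\ y\in\{0,1\}^n. \tag{6}$$

**Proof.** Put $L=\lceil n^{1/7}\rceil$, $B=L^2$ and $b=\lceil n/B\rceil$. Divide the variables into $B$ parts of size at most $b$. We regard assignments to a part as elements of $\{0,1\}^b$ by padding with zeros.

*The hash function.* Define
$$t(r)=\lceil\log_2V_b(r)+3b/L\rceil\le2b.$$
We need a map $h:\{0,1\}^b\to\{0,1\}^{2b}$ with the following property.

(H) In any ball of any radius $r$, at most $L$ points have hashes with the same first $t(r)$ bits.

Embed $\{0,1\}^b$ in the field with $2^{2b}$ elements, and take a random polynomial of degree at most $L$. Its values are $(L+1)$-wise independent. A given ball therefore violates (H) with probability at most
$$V_b(r)^{L+1}2^{-t(r)L}\le2^{-2b}.$$
There are at most $(b+1)2^b$ balls, so some polynomial works. Exhaustive search finds one in time $2^{O(bL)}=2^{O(n^{6/7})}$.

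*The polytope.* Set
$$T=\lceil\log_2V_{Bb}(k+\lfloor n/L\rfloor)+3Bb/L+B\rceil .$$
Since $V_{Bb}(k+e)\le2^B(n+1)^eV_n(k)$, we have $2^T\le V_n(k)\,2^{O(n^{6/7}\log n)}$.

A *state* $S$ specifies, for each part $j$, an integer $0\le t_j\le2b$ and a set $S_j$ of assignments whose hashes share their first $t_j$ bits. We require $\sum_jt_j\le T$. Initially, $t_j=0$ and $S_j$ contains all assignments to part $j$. There are two kinds of move.

- A *split* increases one $t_j$, within these bounds. It has one child for each value of the newly included hash bits, with $S_j$ restricted accordingly.
- A *fixing* restricts the appropriate $S_j$ to the assignments satisfying a given literal.

Put $R_0(S)=\prod_j\operatorname{conv}S_j$. Define $R_{i+1}(S)$ as the intersection of the following sets:

1. the set $R_0(S)$;
2. for each split, the convex hull of the union of the sets $R_i$ of its children;
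3. the set obtained from the formula by replacing each literal with the set $R_i$ of the corresponding fixing, each AND with intersection, and each OR with the convex hull of the union.

By induction, $R_i(S)$ contains $X\cap\prod_jS_j$. Let $R$ be the set $R_I$ of the initial state, where
$$Q=\lceil BL\ln n\rceil+1,\qquad I=QB(L+1)=O(n^{6/7}\log n).$$

A state has at most $2bB\le4s$ splits. By induction, the expression defining $R_i(S)$ therefore has at most $(6s)^i\,2^{T-\sum_jt_j}$ leaves of type $R_0$. Each leaf has a description of size $2^{O(b)}$.

We apply Balas's construction [1]. Give each node of the expression a vector and a scalar weight, with weight 1 at the root. At an intersection these equal those of each child. At a convex hull they are the sums over the children. At a leaf, the $j$-th part of the vector is a nonnegative combination of $S_j$ with the given total weight. This describes $R$ within the stated bound.

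*Proof of (6).* Fix $y$, and put $d=\min\{k,\operatorname{dist}(y,X)\}$. Call $(i,S)$ *bad* if $R_i(S)$ contains a point at distance less than $d$ from $y$. Let $r_j$ be the distance from the $j$-th part of $y$ to $S_j$. At a bad pair, the inclusion $R_i(S)\subseteq R_0(S)$ gives
$$\Delta:=d-\sum_jr_j\ge1. \tag{7}$$

Suppose that $(i,S)$ is bad and $i\ge1$. Since the distance from $y$ is affine, every split has a child that is bad at level $i-1$.

Also, for every binary $z\notin X$, some fixing that excludes $z$ is bad at level $i-1$. To find it, descend the formula through nodes that are false at $z$ and whose sets contain a point at distance less than $d$ from $y$. At an AND, choose a false child. At an OR, both children are false, and one of their sets contains such a point.

Assume that the initial pair is bad. We move through bad pairs in $Q$ phases. At the start of a phase, put
$$\rho_j=r_j+\lfloor(\Delta-1)/(BL)\rfloor,$$
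so that $\sum_j\rho_j<d$.

First use at most $B$ splits to replace each $t_j$ by $\max\{t_j,t(\rho_j)\}$. These splits respect the bound $T$. Indeed, the $r_j$ never decrease, so the new $t_j$ is at most $t(r_j+e)$, where $e=\lfloor n/(BL)\rfloor$. By (7),
$$\prod_jV_b(r_j+e)\le V_{Bb}\Big(\sum_jr_j+Be\Big)\le V_{Bb}(k+\lfloor n/L\rfloor).$$

Next, list the elements of $S_j$ within distance $\rho_j$ of the $j$-th part of $y$. By (H), each list has at most $L$ elements. While all lists are nonempty, form $z$ by choosing one element from each. Then $\|z-y\|_1<d$, so $z\notin X$. A bad fixing that excludes $z$ removes an element from some list.

After at most $BL$ fixings, some list is empty, and the phase ends. The corresponding $r_j$ has increased by at least $\lceil\Delta/(BL)\rceil$.

Thus each phase multiplies $\Delta$ by at most $1-1/(BL)$. After $Q$ phases, which use at most $I$ moves, we have $\Delta<1$. This contradicts (7). □

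**Corollary 2** *Let $\mu>4$ be a rational constant. Every feasible problem (ILP) of encoding length $n^{O(1)}$ can be transformed in time $2^{H(2/\mu)n+o(n)}$ into a problem (CP) with the same minimum points, linear constraints, $N=n$, and slopes at most $2\mu+2$.*

**Proof.** Take $k=\lceil2n/\mu\rceil$. By (6), $R$ is a relaxation. Let $y$ be a binary point nearest to $x\in R$. If $p(x)<k$, then (6) gives $\operatorname{dist}(y,X)\le p(x)$, so $\operatorname{dist}(x,X)\le2p(x)$. Otherwise, $\operatorname{dist}(x,X)\le n\le\mu p(x)/2$. Apply Theorem 1 with $\theta=\mu/2$. □

## 5 Lower bounds

We use the randomized form of SETH [12]: for every $\gamma>0$ there is $r$ such that $r$-SAT on $n$ variables has no bounded-error algorithm with running time $O(2^{(1-\gamma)n})$. For fixed $r$, we may assume that there are $n^{O(1)}$ clauses.

The next observation is the covering idea of [4], applied to the concave penalty.

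**Proposition 3** *Let $R\subseteq[0,1]^N$ be nonempty and compact. For binary $y$, put*
$$v^*=\min_{x\in R}\{c^T\pi x+\mu p(x)\},\qquad v(y)=\min_{x\in R}\{c^T\pi x+\mu\|x-y\|_1\}.$$
*With probability at least $0.9$, the least value of $v(y)$ among $\lceil3\cdot2^N/V_N(k)\rceil$ independent uniform choices of $y$ lies in $[v^*,v^*+\mu k]$.*

**Proof.** Since $p(x)\le\|x-y\|_1$, we always have $v(y)\ge v^*$. Let $y^*$ be a binary point nearest to a minimizer defining $v^*$. Each of the $V_N(k)$ points $y$ within distance $k$ of $y^*$ has $v(y)\le v^*+\mu k$. All the samples miss these points with probability at most $e^{-3}$. □

Computing $v(y)$ is a linear minimization over $R$. This leads to a lower bound that applies even to reformulations that depend on $c$.

**Theorem 4** *Assume SETH, and fix $\alpha,\beta\ge0$ and a rational $\mu\ge1$. Suppose that a procedure maps every feasible problem (ILP) of encoding length $n^{O(1)}$, for large $n$, to a compact convex set $R\subseteq[0,1]^N$ such that:*

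*(i) $n\le N\le(1+\alpha)n$;*

*(ii) $\min_R\{c^T\pi x+\mu p(x)\}$ is the optimal value of (ILP);*

*(iii) constructing $R$ takes time $2^{\beta n+o(n)}$, as does minimizing over it, to accuracy 1, a linear function of encoding length $n^{O(1)}$.*

*Then $\alpha+\beta\ge H(1/(4\mu))$.*

**Proof.** Take an $r$-SAT instance on $x_1,\dots,x_{n-1}$. Add a binary variable $x_n$. Require $x_i\le x_n$ for all $i$, and require the sum of the literals in each clause to be at least $x_n$. Minimize $-\sum_{i\le n}x_i$.

If the instance is unsatisfiable, the origin is the only feasible point and the optimum is 0. If some satisfying assignment has at least $(n-1)/2$ ones, the optimum is at most $-n/2$. By also treating the instance with all variables complemented, it suffices to distinguish these two cases.

Proposition 3 with $k=\lfloor n/(4\mu)\rfloor$ estimates the optimum within $n/4+1$. Since $V_N(k)\ge V_n(k)$, the total time is
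$$2^{(1+\alpha+\beta-H(1/(4\mu)))\,n+o(n)}.$$
The coefficient of $n$ does not depend on $r$, so SETH forces it to be at least 1. □

Since $H(1/(4\mu))=\Theta(\log\mu/\mu)$, the number of additional terms in Corollary 1 is optimal under SETH up to a factor $O(\log\mu)$. Since linear programs are solvable in polynomial time [16], the exponent of the construction time in Corollary 2 is optimal under SETH up to an absolute constant factor.

Finally, we consider approximate solution of the concave problem. In the problem $\mathrm{GAP}_\varepsilon$, we are given a linear description of size $\Lambda$ of a polytope $R\subseteq[0,1]^N$. We must distinguish the case in which $R$ contains a binary point from the case in which $p(x)>\varepsilon N$ for all $x\in R$.

**Theorem 5** *Fix a rational $\varepsilon\in(0,1/2)$.*

*(i) $\mathrm{GAP}_\varepsilon$ has a randomized algorithm with running time $2^{(1-H(\varepsilon))N}\Lambda^{O(1)}$.*

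*(ii) Assume SETH. If $\mathrm{GAP}_\varepsilon$ has a randomized algorithm with running time $O(2^{(1-\sigma)N}\Lambda^a)$, where $0\le\sigma\le1$ and $a\ge1$, then $\sigma\le aH(\varepsilon)$. If $\varepsilon\le\varepsilon_0$, then also $\sigma\le C\varepsilon\log^2(1/\varepsilon)$, whatever the value of $a$.*

**Proof.** For (i), first check whether $R$ is empty. If it is not, apply Proposition 3 with $c=0$, $\mu=1$ and $k=\lfloor\varepsilon N\rfloor$.

For (ii), apply Theorem 3 to an $r$-SAT formula, with $k=\lfloor\varepsilon n\rfloor+1$. If the formula is satisfiable, $R$ contains a binary point. Otherwise, (6) gives $p(x)>\varepsilon n$ on $R$. Both $\Lambda$ and the construction time are at most $2^{H(\varepsilon)n+o(n)}$. We can therefore decide satisfiability in time
$$2^{H(\varepsilon)n+o(n)}+2^{(1-\sigma+aH(\varepsilon))n+o(n)}.$$
Since $H(\varepsilon)<1$, SETH gives $\sigma\le aH(\varepsilon)$.

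If $\varepsilon\le\varepsilon_0$, use instead the polytope of Theorem 2. For an unsatisfiable formula, part (ii) of that theorem gives $p(x)>\varepsilon N$ on $R$. Now $\Lambda=2^{o(n)}$, so SETH gives
$$(1-\sigma)(1+C\varepsilon\log^2(1/\varepsilon))\ge1,$$
which implies the second bound. □

A point whose coordinates are all within $\varepsilon$ of $\{0,1\}$ has $p(x)\le\varepsilon N$. Theorem 5 therefore also applies to the task of [3], for polytopes described with auxiliary variables. Under SETH, and for a fixed exponent $a$, the saving $\Theta(\varepsilon)$ achieved there is optimal up to a factor $O(\log(1/\varepsilon))$.
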